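\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\def\eop{\hfill$\Box$}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Minimax Observation Time for Learning Hawkes Networks with Strong Excitation and Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long a nonlinear Hawkes process must be observed before its network can be recovered, when nothing is assumed about stability, mixing or the covariance of the process. The network has $p$ nodes, in-degree at most $s$, out-degree at most $K$, bounded excitatory and inhibitory transfer functions, and time-varying backgrounds. For positive bounded links that are linear near their center and flatten polynomially, we show that the minimax observation time is
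\[
\exp\left[\Theta\left(\min\{(s\log s)^{2/5},\ \log K\}\right)\right]\log p
\]
once $K$ exceeds a fixed power of $s$. Networks without large hubs are therefore learned from polynomially long records, and a convex program does this. With hubs, the cost grows faster than any power of $s$ but more slowly than any exponential. The upper bound rests on a sharp limit on how far any feedback can suppress the joint fluctuations of $s$ point processes with bounded intensities. The lower bound comes from a network that cancels its own Poisson noise, so that a node with order $s$ parents appears to have none.
\end{abstract}

\section{Introduction}

A basic question in the analysis of multivariate event data, such as neuronal spike trains, is how long a recording must be to reveal which units act on which. The usual model is the Hawkes process \citep{hawkes}, with a nonlinear link to accommodate inhibition \citep{bm}. \citet{czg} gave a high-dimensional theory for this model with time-varying backgrounds. In their work and in later work, the required observation time depends only polylogarithmically on the number of nodes $p$. Its dependence on the number of parents $s$ is much less well understood, although a cortical neuron has thousands of inputs.

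Two assumptions of \citet{czg} stand in the way of this question. \textit{First}, the absolute integrals of the transfer functions into each node must sum to less than one. This counts inhibition as excitation and forces the average weight below $1/s$. In balanced models of cortex the weights are of order $s^{-1/2}$, and rates stay moderate because large inputs of opposite signs cancel \citep{vvs}. \textit{Second}, the covariance density must be non-negative definite, so that every linear statistic fluctuates at least as much as it would for Poisson processes. This supplies the eigenvalue bound on which recovery depends. It is a strong condition. A node without parents has zero autocovariance density, so the condition forces it to be uncorrelated with its own children. It also excludes the suppression of fluctuations by inhibitory feedback \citep{mar,tetzlaff}.

Other guarantees in continuous time likewise concern subcritical networks \citep{hansen,chen,wks}. \citet{ms} recover the undirected graph of a nonstationary excitatory network of bounded degree in time polylogarithmic in $p$. \citet{link} show that time of order $\log p$ is necessary and sufficient for fixed in-degree and weak excitation, and name coupling strength and inhibition as open directions. In discrete time, \citet{mrw} replace stability by saturation. A general way to bound eigenvalues is to compare the process with independent ones \citep{hansen,ost}, which loses a factor exponential in the number of nodes involved. For Ising models, an exponential dependence on the weighted degree is the truth \citep{sw,km}. To our knowledge it was not known whether strongly coupled Hawkes networks cost polynomial or exponential time.

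In this article, we show that the answer is neither. Write
\[
\Lambda_s=(s\log s)^{2/5},
\]
and let $K$ bound the out-degrees. We prove the following.
\begin{description}
\item 1. (Variance inequalities.) Whatever the feedback, a linear filter of $s$ point processes with intensities bounded above and below keeps a fraction $\exp(-C\Lambda_s)$ of its Poisson variance. In a Hawkes network, each single input also contributes a fraction $1/(CK^2)$ that cannot be cancelled.
\item 2. (Network recovery.) These inequalities yield exact recovery without stability, mixing, covariance or irrepresentable conditions. The estimator based on the second inequality is convex.
\item 3. (Lower bound.) There are networks with bounded weights and constant backgrounds that no method recovers before time $\exp\{c\min(\Lambda_s,\log K)\}\log p$. The node whose parents are hidden stays in the linear range of the link.
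\item 4. (Minimax observation time.) The two bounds agree up to the constant in the exponent, including the factor $(\log s)^{2/5}$.
\end{description}

Several ideas come from elsewhere. Our key analytic lemma is a matrix form of the sensitivity integral of \citet{bode}, and \citet{lvp} derived limits on noise suppression by arbitrary feedback for a single molecular species. The hard network adapts the cascaded noise shaping used in analog-to-digital conversion, where exponential accuracy was obtained by \citet{gunturk}. That spiking populations can shape noise was proposed by \citet{mar}. Replacing mixing by conditional lower bounds on blocks follows \citet{simch}, and passing from prediction error to the error in each coordinate follows \citet{km}.

Section~\ref{sec:model} states the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:dis} discusses their limits. The proofs are in the Supplementary Materials.

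\section{Model}\label{sec:model}
\subsection{Notation}
Let $[p]=\{1,\ldots,p\}$. For functions and vectors, $\|\cdot\|_q$ is the $L^q$ or $\ell_q$ norm. The total variation of a function on $\mathbb R$ is $\|f\|_{\TV}$, and its Fourier transform is $\hat f(\xi)=\int f(t)e^{-i\xi t}\dd t$. We write $(f*\dd N)(t)=\int_{(0,t)}f(t-u)\dd N(u)$, and $g^{*r}$ is the $r$-fold convolution of $g$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\sigma_{\min}$ the smallest singular value. For complex variables, $\Var(X)=\E|X-\E X|^2$ and $\Cov(X,Y)=\E XY-\E X\,\E Y$. The positive constants $c,C$ depend only on the link function and may change from line to line.

\subsection{The multivariate Hawkes process model}
The counting processes $N_1,\ldots,N_p$ start from an empty history and are observed on $(0,T]$. As in \citet{czg}, their intensities are
\begin{equation}\label{model}
\lambda_j(t)=h\{\psi_j(t)\},\qquad \psi_j(t)=\nu_j(t)+\sum_{k=1}^p(\omega_{j,k}*\dd N_k)(t).
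\end{equation}
The link $h$ is known. The backgrounds $\nu_j$ and the signed transfer functions $\omega_{j,k}$ are unknown. The parents of node $j$ are $\mE_j=\{k:\omega_{j,k}\neq0\}$, and the network is $\mE=\{(j,k):k\in\mE_j\}$.

\begin{assumption}\label{a1}
The link $h$ is nondecreasing and $1$-Lipschitz, and $0<\lmin\le h\le\lmax$.
\end{assumption}

\begin{assumption}\label{a2}
Each $\omega_{j,k}$ vanishes outside $(0,1]$ and has $\|\omega_{j,k}\|_{\TV}\le1$. Every node has at most $s$ parents and at most $K$ children, for integers $2\le s\le p$ and $K\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
For some $W\in(0,s]$, $V\ge0$ and $\beta\in(0,1]$, we have $\|\nu_j\|_\infty\le W$ and $\sum_k\|\omega_{j,k}\|_\infty\le W$, the variation of $\nu_j$ on $(0,T]$ is at most $V$, and $\|\omega_{j,k}\|_2\ge\beta$ for $k\in\mE_j$.
\end{assumption}
\noindent
When $W=s$, the bound on the row sum already follows from Assumption~\ref{a2}. The total weight into a node can thus be of order $s$.

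We use the thinning representation of \citet{bm}. Let $\overline N_1,\ldots,\overline N_p$ be independent unit Poisson processes on $(0,\infty)^2$, with history $\mF_t$ up to time $t$. A point $(t,z)$ of $\overline N_j$ is an event of $N_j$ when $z\le\lambda_j(t)$. Since $h$ is bounded, this rule determines the process point by point, and no stability condition is needed. If $\Pi_j^-$ and $\Pi_j^+$ count the points with $z\le\lmin$ and $z\le\lmax$, then, as measures,
\begin{equation}\label{sandwich}
\Pi_j^-\le N_j\le\Pi_j^+ .
\end{equation}
We write $\dd M_j=\dd N_j-\lambda_j\dd t$.

\section{Estimation}\label{sec:est}
Each node $j$ is treated separately. Fix an integer $m$ and put $m_0=\lfloor T/m^4\rfloor$. A \textit{step vector} is a collection $\theta=(\theta_0,\ldots,\theta_p)$ in which $\theta_0$ is constant on each of $m_0$ equal subintervals of $(0,T]$, while for $k\ge1$ the function $\theta_k$ is constant on each of $m$ equal subintervals of $(0,1]$ and zero elsewhere. Let $\Theta$ be the convex set of step vectors with $\|\theta_0\|_\infty\le W$ and $\sum_{k\ge1}\|\theta_k\|_\infty\le W$. Let $\Theta_s$ be the subset in which at most $s$ of $\theta_1,\ldots,\theta_p$ are nonzero.

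With $n_k(t)=N_k([t-1,t))$ and an antiderivative $\Phi$ of $h$, define
\begin{align*}
\widetilde\psi_\theta(t)&=\theta_0(t)+\sum_{k=1}^p1\{n_k(t)\le m\}\,(\theta_k*\dd N_k)(t),\\
\ell_j(\theta)&=\frac1T\int_0^T\left[\Phi\{\widetilde\psi_\theta(t)\}\dd t-\widetilde\psi_\theta(t)\dd N_j(t)\right].
\end{align*}
This is the matching loss of \citet{ahw}. It is convex. For the identity link it is, up to a factor and the truncation of large bursts, the least squares loss of \citet{czg}.

The \textit{sparse estimator} minimizes $\ell_j$ over $\Theta_s$, and the \textit{convex estimator} minimizes it over $\Theta$. Any $\hat\theta$ within $1/m$ of the minimum value will do. In both cases we set
\[
\hat\mE_j=\{k\in[p]:\|\hat\theta_k\|_2\ge\beta/2\}.
\]
The sparse estimator searches over all sets of $s$ nodes. The convex estimator is computable in time polynomial in $p$, $m$, $T$ and the number of events, given evaluations of $h$ and $\Phi$.

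\section{Theoretical Properties}\label{sec:theory}
We first bound the variance of linear statistics from below and deduce recovery. We then give the lower bound and combine the two.

\subsection{Variance inequalities}
Two candidate rows of transfer functions are hard to distinguish when their difference $f$ filters the data into an almost deterministic signal. The next result limits how far this can happen.

\begin{thm}\label{thm1}
Under Assumption~\ref{a1}, there are constants $H\ge2$ and $C$, depending only on $\lmin$ and $\lmax$, with the following property. Let $f_1,\ldots,f_p\in L^2$ vanish outside $(0,1]$, let $Y=\sum_kf_k*\dd N_k$, and for $t_0\ge0$ put
\[
\mathcal V=\int_{t_0}^{t_0+H}\Var\{Y(t)\mid\mF_{t_0}\}\dd t .
\]
\begin{description}
\item{(i)} If at most $s$ of the $f_k$ are nonzero, where $s\ge2$, then $\mathcal V\ge e^{-C\Lambda_s}\sum_k\|f_k\|_2^2$ almost surely.
\item{(ii)} Under Assumption~\ref{a2}, $\mathcal V\ge(CK^2)^{-1}\max_k\|f_k\|_2^2$ almost surely, however many $f_k$ are nonzero.
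\end{description}
\end{thm}
\noindent
The proof of (i) uses only \eqref{sandwich}. It therefore applies to any intensities with values in $[\lmin,\lmax]$, including those shaped by hidden nodes or by a controller designed to cancel $Y$. Since the bound concerns variances, it survives the subtraction of any deterministic background. It gives a sparse eigenvalue bound for the expected Gram matrix in any basis.

The exponent arises as follows. A burst of $R$ events at one node costs a factor $e^{-CR\log s}$ in probability. The other intensities are bounded, so their response per event of the burst is an $s\times s$ matrix with entries of order $1/R$. The sensitivity integral shows that such a response can cancel a compactly supported filter only by a factor $\exp\{-C(s/R)^{2/3}\}$. The two costs balance when $R\log s\asymp(s/R)^{2/3}\asymp\Lambda_s$.

\subsection{Network structure recovery}
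\begin{thm}\label{thm2}
Suppose that Assumptions~\ref{a1} and \ref{a2} hold and that node $j$ satisfies Assumption~\ref{a3}. There are constants $C_1,\ldots,C_4$, depending only on $\lmin$ and $\lmax$, for which the following holds. Put
\[
\epsilon=\beta e^{-C_1\Lambda_s}\ \text{ for the sparse estimator},\qquad \epsilon=\beta/(C_1K)\ \text{ for the convex estimator}.
\]
Suppose that $h'\ge\gamma>0$ almost everywhere on $[-B,B]$, where $B=C_2W\log(s/\epsilon)$. If
\[
m\ge\{s/(\gamma\epsilon)\}^{C_3}\quad\text{and}\quad T\ge m^6(\log p+V),
\]
then, with probability at least $1-C_4p^{-3}$, we have $\max_k\|\hat\theta_k-\omega_{j,k}\|_2<\beta/2$ and hence $\hat\mE_j=\mE_j$.
\end{thm}
\noindent
The theorem separates two difficulties: saturation of the link, measured by $\gamma$, and cancellation among inputs, measured by $\epsilon$. The variation $V$ may grow linearly in $T$. For the sparse estimator, the rows other than $j$ enter the proof only through \eqref{sandwich}.

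\subsection{Lower bound}
We now show that cancellation really occurs, even when there is no saturation to blame.

\begin{assumption}\label{a4}
There are $\mu,x_0>0$ such that $h(x)=\mu+x$ for $|x|\le x_0$.
\end{assumption}
\noindent
This holds for a clipped linear link. The location of the linear range is a normalization, since a shift can be absorbed into the backgrounds. Let $\mathcal C(p,s,K)$ be the class of networks that satisfy Assumption~\ref{a2} and in which every node satisfies Assumption~\ref{a3} with $W=s$, $V=1$ and $\beta=1/s$. Put
\[
\Gamma=\min(\Lambda_s,\log K).
\]

\begin{thm}\label{thm3}
Under Assumptions~\ref{a1} and \ref{a4}, there are constants $c$ and $s_0$ with the following property. If $s\ge s_0$, $s^{16}\le K\le p$ and $T\le e^{c\Gamma}\log p$, then every estimator $\hat\mE$ satisfies
\[
\inf_{\mathcal C(p,s,K)}\P(\hat\mE=\mE)\le\exp(-p^{1/4}/4).
\]
This remains true if all backgrounds are known to be zero.
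\end{thm}
\noindent
In the construction, a target node has $n\asymp s$ parents with weights of order $s^{-1/2}$. We split the activity of the parents into $D\asymp\Gamma$ orthogonal modes. Each mode is steered to cancel the noise of the previous one, and it enters the target with a third of the weight. Only the noise of the last mode reaches the target, with weight of order $3^{-D}$. The steering signal is computed by trees of ordinary nodes, which is why the parents must be hubs. The same network shows that the exponent in Theorem~\ref{thm1}(i) has the right order.

\subsection{The minimax observation time}
If the link flattens exponentially, a node with $s$ strong excitatory parents is almost always saturated, and saturation alone hides its inputs. The last assumption removes this separate obstacle.

\begin{assumption}\label{a5}
There are $c_h,q>0$ such that $h'(x)\ge c_h(1+|x|)^{-q}$ almost everywhere.
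\end{assumption}
\noindent
For example, Assumptions~\ref{a1}, \ref{a4} and \ref{a5} hold for $h(x)=2+x$ on $[-1/2,1/2]$ and $h(x)=2+\mathrm{sign}(x)\{1-1/(4|x|)\}$ elsewhere. Let $T^*(p,s,K)$ be the infimum of the times $T$ at which some estimator has $\P(\hat\mE=\mE)\ge1/2$ throughout $\mathcal C(p,s,K)$.

\begin{thm}\label{thm4}
Under Assumptions~\ref{a1}, \ref{a4} and \ref{a5}, there are constants $c$, $C$ and $s_0$ such that, for $s\ge s_0$ and $s^{16}\le K\le p$,
\[
e^{c\Gamma}\log p\ \le\ T^*(p,s,K)\ \le\ e^{C\Gamma}\log p,\qquad\Gamma=\min\{(s\log s)^{2/5},\ \log K\}.
\]
Moreover, for all $s$ and $K$ as in Assumption~\ref{a2}, the convex estimator with a suitable $m$ recovers each network in $\mathcal C(p,s,K)$ with probability at least $1-Cp^{-2}$ once $T\ge(sK)^C\log p$.
\end{thm}
\noindent
Taking $K=p$ removes the restriction on out-degrees. For $\log p\ge\Lambda_s$, the minimax time is then $\exp\{\Theta((s\log s)^{2/5})\}\log p$. So no recovery guarantee that is polynomial in $s$ and $\log p$ can hold under bounded rates and bounded weights alone. Some further condition is necessary, and a polynomial bound on the out-degree is sufficient.

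\section{Discussion}\label{sec:dis}
The difficulty of finding the parents of a node depends on how many children those parents have. A spike can be cancelled only as precisely as the rest of the network can measure it.

Theorem~\ref{thm4} determines the order of the exponent and not its constant, and we have not optimized the polynomial powers. The hard networks are finely tuned, and we do not claim that biological circuits resemble them. Three questions remain open. The lower bound uses a link that is exactly linear on an interval, and we do not know whether it holds for every smooth link. The upper bound uses $\lmin>0$ to produce bursts, so absolute refractory periods may change the exponent. Finally, when $\log K$ is much larger than $\Lambda_s$, we attain the minimax time only by exhaustive search.

\newpage
\renewcommand{\thesection}{A}
\renewcommand{\thesubsection}{A\arabic{subsection}}
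\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs}
\subsection{Technical lemmas}
The first three lemmas are standard. Lemma~\ref{bode} is proved in Section~\ref{sec:bode}.

\begin{lemma}[Mecke equation; \citealp{lp}, Theorem 4.4]\label{mecke}
Let $\mathcal N$ be a Poisson process with $\sigma$-finite intensity measure $\pi$. For measurable $G\ge0$,
\[
\E\sum_{x_1,\ldots,x_R}G(x_1,\ldots,x_R,\mathcal N)=\int\E\, G\Big(x_1,\ldots,x_R,\mathcal N+\sum_i\delta_{x_i}\Big)\pi(\dd x_1)\cdots\pi(\dd x_R),
\]
where the sum is over ordered $R$-tuples of distinct points of $\mathcal N$.
\end{lemma}

\begin{lemma}[Bennett and Chernoff bounds]\label{bennett}
(i) Let $Z(t)=\sum_j\int_{t_0}^tx_j\dd M_j$, where the $x_j$ are predictable, $|x_j|\le b$ and $\sum_j\int_{t_0}^{t_1}x_j^2\lambda_j\dd t\le v$. Then
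\[
\P\Big(\sup_{t_0\le t\le t_1}|Z(t)|\ge y\ \Big|\ \mF_{t_0}\Big)\le2\exp\Big\{-\frac y{2b}\log\Big(1+\frac{by}v\Big)\Big\}.
\]
If $by\le v$, the right side is at most $2\exp\{-y^2/(4v)\}$.

(ii) If $X_1,\ldots,X_n\in[0,b]$ are adapted and have conditional means at least $\delta$, then $\P(\sum_iX_i\le n\delta/2)\le\exp\{-n\delta/(8b)\}$.
\end{lemma}
\noindent
Part (i) follows from the supermartingales $\exp\{aZ(t)-\sum_j\int_{t_0}^t(e^{ax_j}-1-ax_j)\lambda_j\dd u\}$ and the inequality $(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$. Part (ii) follows from $e^{-x/b}\le1-(1-e^{-1})x/b$ on $[0,b]$.

\begin{lemma}[\citealp{abi}]\label{modes}
If $n$ is a power of $4$ and $D<\sqrt n$, there are $e_1,\ldots,e_D\in\{\pm n^{-1/2}\}^n$ whose signs at a uniformly chosen coordinate are uniform and four-wise independent. In particular, the $e_i$ are orthonormal and orthogonal to constant vectors, and every $u$ in their span satisfies
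\[
\|u\|_\infty\le(D/n)^{1/2}\|u\|_2,\qquad\|u\|_4^2\le(3/n)^{1/2}\|u\|_2^2 .
\]
\end{lemma}
\noindent
Explicitly, index the coordinates by $(x,y)\in\mathbb F_{\sqrt n}^2$ and take the signs $(-1)^{\mathrm{Tr}(xz_i+yz_i^3)}$ for distinct nonzero $z_i$.

\begin{lemma}\label{bode}
Let $A$ be a square matrix whose entries lie in the Hardy space $\mathrm H^2$ of the unit disc, and let $\mathfrak m$ be normalized arc length on the circle. If $\alpha^2=\int\|A\|_F^2\dd\mathfrak m\le1/4$, then
\[
\int\Big\{\log\frac1{\sigma_{\min}(I+A)}-\frac12\Big\}_+\dd\mathfrak m\le\frac32\alpha^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm1}}
We condition on $\mF_{t_0}$ and move the origin of time to $t_0$. Earlier events contribute a known function to $Y$, which we remove. From now on $Y$ involves only events in $(0,\infty)$.

\medskip\noindent\textbf{Part (i).} Write $\Lambda=\Lambda_s$, and note that $\max(1,\log s)\le\Lambda\le s$. Label the nodes involved $1,\ldots,s$. We claim that, for complex $f_k\in L^2$ vanishing outside $(0,2]$,
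\begin{equation}\label{claim}
\mathcal V\ge e^{-C\Lambda}\max_k\|\hat f_k\|_\infty^2 .
\end{equation}
This implies (i). Indeed, let $\chi_\xi(t)=e^{i\xi t}1_{(0,1]}(t)$. The Fourier transform of $f_k*\chi_\xi$ at $\xi$ is $\hat f_k(\xi)$, so \eqref{claim} gives
\[
\int_0^H\Var\{(Y*\chi_\xi)(t)\}\dd t\ge e^{-C\Lambda}s^{-1}\sum_k|\hat f_k(\xi)|^2 .
\]
Integrate over $\xi$. By Plancherel's theorem, the left side becomes at most $2\pi\mathcal V$, and the right side becomes $2\pi e^{-C\Lambda}s^{-1}\sum_k\|f_k\|_2^2$.

To prove \eqref{claim}, rescale and relabel so that $\max_k\|\hat f_k\|_\infty=|\hat f_1(\xi_0)|=1$ for some $\xi_0$. Set
\[
R=\lceil\Lambda/\log s\rceil,\qquad w=\min\{1,(288\lmax^2)^{-1}\}\,s^{-2},\qquad\phi(t)=w^{-1}e^{-t/w}1\{t>0\}.
\]
Then $R\le3s$ and
\begin{equation}\label{balance}
R\log(R/w)\le C\Lambda,\qquad s^2/R^2\le\Lambda^3 .
\end{equation}
The constants $C$ in the next three steps do not depend on $H$, which is chosen last.

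\medskip\noindent\textbf{Step 1: the response to a burst.} For a probability density $q\le3\phi$ and $k\in[s]$, let
\[
L=\lmin^{-R}\sum q(t_1)\cdots q(t_R),
\]
where the sum is over ordered $R$-tuples of distinct points of $\Pi_k^-$. By Lemma~\ref{mecke}, $\E L=1$, and weighting by $L$ amounts to adding $R$ independent points with density $q$ to both $\Pi_k^-$ and $\Pi_k^+$. Multiplying \eqref{sandwich} by $L\ge0$ and taking expectations, we find
\[
\Cov\{L,N_l(\dd t)\}=\big[Rq(t)1\{l=k\}+r(t)\big]\dd t\quad\text{for some $r$ with }|r|\le\lmax .
\]
Lemma~\ref{mecke}, the inequality $x^R\le R!\,e^x$ and \eqref{balance} also give
\[
\E L^2\le\Big(\frac3{w\lmin}\Big)^R\,\E\Big(R+\sum_{t\in\Pi_k^-}e^{-t/w}\Big)^R\le\Big(\frac3{w\lmin}\Big)^RR!\,e^{R+2\lmin w}\le e^{C\Lambda}.
\]
Each of the four functions $\phi(t)(2\pm\cos\xi_0t)$ and $\phi(t)(2\pm\sin\xi_0t)$ is such a density $q$ times a number in $[1,3]$. A linear combination of the four variables $L$ therefore gives a complex variable $L_k$ with $\E|L_k|^2\le e^{C\Lambda}$ and
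\[
\Cov\{L_k,N_l(\dd t)\}=e^{i\xi_0t}\big[R\phi(t)1\{l=k\}+r_{kl}(t)\big]\dd t\quad\text{on }(0,H],\qquad|r_{kl}|\le6\lmax .
\]
Extend $r_{kl}$ by zero outside $(0,H]$. Put $f_l^\circ(t)=e^{-i\xi_0t}f_l(t)$ and
\begin{equation}\label{response}
y_k=R\,\phi*f_k^\circ+\sum_{l=1}^sr_{kl}*f_l^\circ .
\end{equation}
For $t\le H$ we have $y_k(t)=e^{-i\xi_0t}\Cov\{L_k,Y(t)\}$, so $\int_0^H|y_k|^2\le e^{C\Lambda}\mathcal V$ by the Cauchy--Schwarz inequality. Convolution with $f_l^\circ$ is a contraction on $L^2$, so also $\|y_k\|_2\le R\|\phi\|_2+6\lmax s\sqrt H\le Cs^2\sqrt H$. Hence
\begin{equation}\label{upper}
\sum_k\int_0^\infty e^{-2\Lambda t}|y_k(t)|^2\dd t\le e^{C\Lambda}\mathcal V+CHs^5e^{-2\Lambda H}.
\end{equation}

\medskip\noindent\textbf{Step 2: the response cannot cancel the burst.} Let $F(z)$, $G(z)$ and $\rho(z)$ be the Laplace transforms of $(f_l^\circ)$, $(y_k)$ and $(r_{kl})$. Then \eqref{response} reads
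\begin{equation}\label{laplace}
\{I+A(z)\}F(z)=\frac{1+wz}R\,G(z),\qquad A(z)=\frac{1+wz}R\,\rho(z).
\end{equation}
Put $\ell=\Lambda+1/w$, so that $w\ell\le2$. The map $z\mapsto(z-\Lambda-\ell)/(z+1/w)$ sends the half-plane $\mathrm{Re}\,z>\Lambda$ onto the unit disc. The entries of $\rho$ lie in $\mathrm H^2$ of this half-plane. Multiplication by $z+1/w$ carries that space onto $\mathrm H^2$ of the disc \citep[Chapter 11]{duren}, so the entries of $A$ lie in the latter. On the line $z=\Lambda+i\xi$,
\[
\dd\mathfrak m=\frac{\ell\,\dd\xi}{\pi(\ell^2+\xi^2)},\qquad|1+wz|^2=w^2(\ell^2+\xi^2).
\]
By Plancherel's theorem and the choice of $w$,
\[
\alpha^2=\int\|A\|_F^2\dd\mathfrak m=\frac{2w^2\ell}{R^2}\int_0^\infty e^{-2\Lambda t}\sum_{k,l}|r_{kl}(t)|^2\dd t\le\frac{36\lmax^2w^2\ell s^2}{R^2\Lambda}\le\frac14 .
\]
For $|\xi|\le\Lambda$ we have $\dd\mathfrak m\ge\dd\xi/(2\pi\ell)$. Lemma~\ref{bode} and \eqref{balance} now give
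\begin{equation}\label{sing}
\int_{-\Lambda}^{\Lambda}\log\frac1{\sigma_{\min}\{I+A(\Lambda+i\xi)\}}\dd\xi\le\Lambda+3\pi\ell\alpha^2\le\Lambda+\frac{Cs^2}{R^2\Lambda}\le C\Lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the filter cannot avoid this band.} Since $f_1^\circ$ vanishes outside $(0,2]$, the entire function $e^{2z}F_1(z)$ is bounded on $\mathrm{Re}\,z\le\Lambda$. Its modulus at $0$ is one, so subharmonicity of its log-modulus gives
\[
0\le2\Lambda+\int_{\mathbb R}\log|F_1(\Lambda+i\xi)|\,\frac{\Lambda\,\dd\xi}{\pi(\Lambda^2+\xi^2)} .
\]
The function $F_1$ is bounded in the right half-plane and has modulus at most one on the imaginary axis. So $|F_1|\le1$ in that half-plane, the integrand is nonpositive, and
\begin{equation}\label{band}
\int_{-\Lambda}^\Lambda\log|F_1(\Lambda+i\xi)|\dd\xi\ge-4\pi\Lambda^2 .
\end{equation}
On this segment $|1+wz|\le3$, so \eqref{laplace} gives $\|G\|_2\ge\sigma_{\min}(I+A)|F_1|/3$. By \eqref{sing} and \eqref{band}, the average of $\log\|G\|_2$ over the segment is at least $-C\Lambda$. By Jensen's inequality and Plancherel's theorem, the left side of \eqref{upper} is then at least $e^{-C'\Lambda}$, with $C'$ free of $H$. As $\Lambda\ge\max(1,\log s)$, a large constant $H$ makes the last term of \eqref{upper} at most $e^{-C'\Lambda}/2$. This proves \eqref{claim}.

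\medskip\noindent\textbf{Part (ii).} Fix $k$ and put $d=1/(2K)$. Take the points of $\overline N_k$ in the rectangle $(0,1]\times(0,\lmin]$ and shift their times by $d$ modulo one. This preserves the law of the Poisson processes. Let $N'$, $\lambda'$ and $Y'$ be built from the shifted points and the same past.

With probability $\lmin e^{-\lmin}/2$, the rectangle contains exactly one point and its time $U$ is at most $1/2$. Condition on this and on $U$. The point is an event of $N_k$ at $U$ and of $N_k'$ at $U+d$. The points outside the rectangle are shared by the two networks and are still Poisson. Let $\varrho$ be the first time at which one of them is accepted by one network and rejected by the other. Up to $\varrho$, the two histories differ only in the shifted event. Hence
\[
\P(\varrho<\infty)\le\E\sum_j\int_0^\varrho|\lambda_j-\lambda_j'|\dd t\le\sum_j\|\omega_{j,k}-\omega_{j,k}(\cdot-d)\|_1\le dK=\tfrac12 .
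\]
If $\varrho=\infty$, then $Y-Y'=f_k(\cdot-U)-f_k(\cdot-U-d)$, which vanishes outside $(0,2]$. Telescoping $2K$ shifts gives
\[
\sqrt2\,\|f_k\|_2=\|f_k-f_k(\cdot-1)\|_2\le2K\|f_k-f_k(\cdot-d)\|_2 .
\]
Since $Y$ and $Y'$ have the same law,
\[
4\mathcal V\ge\E\int_0^H(Y-Y')^2\dd t\ge\frac{\lmin e^{-\lmin}}4\cdot\frac{\|f_k\|_2^2}{2K^2}.
\]
\eop

\subsection{Proof of Theorem~\ref{thm2}}
Let $\psi_\theta$ be $\widetilde\psi_\theta$ without the indicators, and put $d(\psi)=T^{-1}\int_0^T|h(\psi)-\lambda_j|\dd t$. We show that $d$ is small at the estimator and large at every candidate with a wrong edge. Since $s/(\gamma\epsilon)\ge2$, taking $C_3$ large makes $m$ exceed any given constant.

\medskip\noindent\textbf{Step 1: two events.} With probability at least $1-Cp^{-3}$,
\begin{equation}\label{counts}
N_k((0,T])\le CT\quad\text{and}\quad\int_0^Tn_k(t)1\{n_k(t)>m\}\dd t\le CT/m\qquad\text{for all }k\in[p].
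\end{equation}
The first bound is a Poisson tail bound. For the second, $n_k(t)\le P_i=\Pi_k^+((i-2,i])$ when $t\in(i-1,i]$, and $\E\exp(P_i1\{P_i>m\})\le1+C/m$. We apply Markov's inequality to the exponentiated sums over odd and over even $i$, and use $T/m\ge\log p$.

Also with probability at least $1-Cp^{-3}$,
\begin{equation}\label{mart}
\sup_{\theta\in\Theta}\Big|\int_0^T\widetilde\psi_\theta\dd M_j\Big|\le2WT/m .
\end{equation}
By linearity it suffices to treat extreme points, separately for the background and the transfer functions. There are $2^{m_0}$ for the background, with integrands bounded by $W$. There are $p2^m$ for the transfer functions, with integrands bounded by $Wm$. For a deviation $WT/m$, Lemma~\ref{bennett}(i) gives the exponents $T/(4\lmax m^2)$ and $T/(4\lmax m^4)$. These suffice for the union bounds, because $m_0\le T/m^4$ and $T\ge m^6\log p$.

\medskip\noindent\textbf{Step 2: the estimator predicts well.} Let $\bar\theta\in\Theta_s$ take the values of $\nu_j$ and $\omega_{j,k}$ at the right endpoints of the subintervals. Then $\|\bar\theta_0-\nu_j\|_1\le VT/m_0\le T/m$ on $(0,T]$, and $\|\bar\theta_k-\omega_{j,k}\|_1\le1/m$. By \eqref{counts}, $T^{-1}\int_0^T|\widetilde\psi_{\bar\theta}-\psi_j|\dd t\le Cs/m$.

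Put $\Delta(x,y)=\Phi(x)-\Phi(y)-h(y)(x-y)$. Assumption~\ref{a1} gives
\[
\tfrac12\{h(x)-h(y)\}^2\le\Delta(x,y)\le\lmax|x-y| .
\]
Up to a term free of $\theta$, $T\ell_j(\theta)$ equals $\int_0^T\Delta(\widetilde\psi_\theta,\psi_j)\dd t-\int_0^T\widetilde\psi_\theta\dd M_j$. Comparing $\hat\theta$ with $\bar\theta$, and using \eqref{mart} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{pred}
d(\widetilde\psi_{\hat\theta})\le C(s/m)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: wrong candidates predict badly.} Let $\mathcal A$ be the set of step vectors with
\[
\|\theta_0\|_\infty\le W,\qquad\sum_{k\ge1}\|\theta_k\|_\infty\le2W,\qquad\max_{k\ge1}\|\theta_k-\omega_{j,k}\|_2\ge\beta/2,
\]
in which the number of nonzero transfer functions is at most $s$ in the sparse case and at most $m^3+1$ in the convex case.

Fix $\theta\in\mathcal A$. Cut $(0,T]$ into blocks of length $H+1$, discarding the remainder. Let $J$ be the last $H$ units of a block, and let $\E_*$ denote expectation given the history at the start of the block. Apply Theorem~\ref{thm1} to $f_k=\theta_k-\omega_{j,k}$, using part (i) with $2s$ in the sparse case and part (ii) in the convex case. For $C_1$ large, this gives $\E_*\int_J(\psi_\theta-\psi_j)^2\dd t\ge\epsilon^2$.

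On $J$, the sum $|\psi_\theta|+|\psi_j|$ is at most
\[
Z=2W+\sum_{k\ge1}(\|\theta_k\|_\infty+\|\omega_{j,k}\|_\infty)\,\Pi_k^+(\text{block}).
\]
By convexity, $\E_*e^{Z/(3W)}\le C$. Hence $\E_*Z^21\{Z>B\}\le CW^2e^{-B/(6W)}\le\epsilon^2/(2H)$ for $C_2$ large. When $Z\le B$, we have $|h(\psi_\theta)-\lambda_j|\ge\gamma(\psi_\theta-\psi_j)^2/B$ on $J$. Therefore
\[
\E_*\int_J|h(\psi_\theta)-\lambda_j|\dd t\ge\frac{\gamma\epsilon^2}{2B}\ge\delta:=\frac{\gamma\epsilon^3}{2C_2s^2}.
\]
Lemma~\ref{bennett}(ii) gives $\P\{d(\psi_\theta)\le c\delta\}\le e^{-cT\delta}$. We take $C_3$ so large that $\delta\ge sm^{-1/4}$.

In the norm $\sum_{k\ge0}\|\theta_k\|_\infty$, the set $\mathcal A$ contains a $1/m$-net whose log-cardinality is at most $C\{m^3\log p+(m_0+m^4)\log m\}\le CT/m$. So, with probability at least $1-p^{-3}$, we have $d(\psi_\theta)>c\delta$ at every point of the net. By \eqref{counts}, passing from the net to all of $\mathcal A$ and restoring the indicators changes $d$ by at most $Cs/m$. Thus
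\begin{equation}\label{sep}
\inf_{\theta\in\mathcal A}d(\widetilde\psi_\theta)\ge c\,sm^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.} Suppose that $\|\hat\theta_k-\omega_{j,k}\|_2\ge\beta/2$ for some $k$. In the sparse case $\hat\theta\in\mathcal A$, and \eqref{pred} contradicts \eqref{sep}.

In the convex case we use Maurey's sampling argument \citep{pisier}, with the data held fixed. Keep $\hat\theta_0$ and $\hat\theta_k$, and set the other components to zero. Then make $m^3$ independent draws. Each draw selects $l\in[p]\setminus\{k\}$ with probability $\|\hat\theta_l\|_\infty/W$, and selects nothing with the remaining probability. A draw of $l$ adds $W\hat\theta_l/(m^3\|\hat\theta_l\|_\infty)$ to component $l$. The resulting $\theta'$ lies in $\mathcal A$, and $\widetilde\psi_{\theta'}(t)$ has mean $\widetilde\psi_{\hat\theta}(t)$ and variance at most $W^2/m$. Some outcome therefore has
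\[
d(\widetilde\psi_{\theta'})\le d(\widetilde\psi_{\hat\theta})+Wm^{-1/2}\le Csm^{-1/2},
\]
which again contradicts \eqref{sep}.
\eop

\subsection{Proof of Theorem~\ref{thm3}}
Put $\kappa=10+3(3\lmax)^{1/2}$. Choose $0<\eta\le\min(1,\lmax)$ such that $3\sqrt3\kappa^2\eta\le x_0$, which also gives $(\kappa+3)\eta\le x_0$. Choose $c_0>0$ such that $\eta/(40c_0^{5/2})\ge5$. Let $n$ be the largest power of $4$ not exceeding $s/37$, and set
\[
D=\Big\lfloor\min\Big\{c_0(n\log n)^{2/5},\frac{\log K}{16}\Big\}\Big\rfloor,\qquad\tau=\frac1{2D},\qquad a=D^{-1/2},\qquad g=\frac3\tau1_{(\tau,2\tau]} .
\]
Throughout, $s$ is large. Then $D\ge c\Gamma$ and $D\ge\log s-1$, and $D^2/n\to0$ as $s\to\infty$. Take $e_1,\ldots,e_D$ from Lemma~\ref{modes}. Let $P$ be the projection onto their span and let $Q=\sum_{i<D}e_{i+1}e_i^\top$. Then $Q^D=0$, and for $r\ge1$ the entries of $Q^r$ are integer multiples of $1/n$, bounded in modulus by $D/n$.

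\medskip\noindent\textbf{Step 1: the network.} There are $n$ \textit{sources}, whose vector of counting processes we denote by $N$. Each source is the root of its own complete $36$-ary tree of depth $D-2$. Every non-root vertex $v$ is a \textit{pool} of $n$ nodes, with total count $N_v$ and total martingale $M_v$. It carries a sign $b_v$, and among any $36$ siblings each sign occurs $18$ times. We write $w\prec v$ when $w$ lies directly below $v$. For a vertex $v$ at depth $r\ge0$ in the tree of source $k$, define
\begin{equation}\label{input}
x_v=-a\,g*(Q^{r+1}\dd N)_k+\frac1{36n}\sum_{w\prec v}b_w\,g*\dd N_w .
\end{equation}
Every node of a pool $v$ has intensity $h(b_vx_v)$. Source $k$, identified with its root, has intensity $h(x_k/a)$.

There is one further node, the \textit{target}, which has no children. Under hypothesis $0$ it has no parents either. Under hypothesis $1$ its transfer function from source $k$ is
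\begin{equation}\label{target}
f_k=3^{-D}\sum_{r=0}^{D-1}e_{D-r}(k)\,g^{*(r+1)} .
\end{equation}
All backgrounds are zero.

This module satisfies the constraints of $\mathcal C(p,s,K)$. Its in-degrees are at most $37n\le s$. It has at most $n^236^D\le\sqrt K$ nodes, which bounds its out-degrees. Each nonzero transfer function into a source or a pool is $g$ times a coefficient whose modulus lies between $\min\{a/n,1/(36n)\}$ and $D/n$. Since $\|g\|_{\TV}=12D$ and $\|g\|_2=(18D)^{1/2}$, its variation is at most $12D^2/n\le1$ and its $L^2$ norm is at least $1/s$. Each $f_k$ vanishes outside $(0,1]$ and has variation at most $6D/\sqrt n\le1$. Finally, the last term in \eqref{target} dominates the integral, so $\|f_k\|_2\ge|\int f_k|\ge n^{-1/2}/2\ge1/s$.

\medskip\noindent\textbf{Step 2: good cells.} For a vertex $v$ and $i\ge1$, let $M_{v,i}=(36^in)^{-1}\sum_wb_wM_w$, where the sum is over the vertices $i$ levels below $v$. Let $M$ be the vector of martingales of the sources. Call the cell $(l\tau,(l+1)\tau]$ \textit{good} if, throughout the cell, the increments $\Delta$ from time $l\tau$ satisfy
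\begin{align}
\|P\Delta M\|_2&\le\eta\tau\sqrt n,\label{g1}\\
|\Delta M_{v,i}|&\le\eta\tau6^{-i}&&\text{for all }v\text{ and }i,\label{g2}\\
\textstyle\sum_{k=1}^n|\Delta M_{k,i}|&\le\eta^2an\tau6^{-i}&&\text{for all }i.\label{g3}
\end{align}
We claim that, given any past, a cell is good with probability at least $1-e^{-D}$. We apply Lemma~\ref{bennett}(i) three times.

For \eqref{g1}, take a $1/2$-net of the unit sphere in the range of $P$, with at most $5^D$ points. For each point use $b=(D/n)^{1/2}$, $v=\lmax\tau$ and $y=\eta\tau\sqrt n/2$. The exponent in the lemma is
\[
D\cdot\frac{\eta n}{8D^{5/2}}\log\Big(1+\frac{\eta\sqrt D}{2\lmax}\Big).
\]
The factor multiplying $D$ is decreasing in $D$. At $D=c_0(n\log n)^{2/5}$ it tends to $\eta/(40c_0^{5/2})\ge5$. So \eqref{g1} fails with probability at most $2\cdot5^De^{-4D}\le e^{-D}/3$. This is the estimate that limits $D$ to order $\Lambda_s$.

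For \eqref{g2}, use $b=(36^in)^{-1}$ and $v=\lmax\tau/(36^in)$. Here $by\le v$, and $y^2/(4v)=\eta^2n/(8\lmax D)$. There are at most $nD36^D$ pairs of a vertex and a level. Since $n/D$ is of larger order than $D+\log n$, the failure probability is at most $e^{-D}/3$.

For \eqref{g3}, fix a sign for each of the $n$ terms. The trees are disjoint, so we may use $b=(36^in)^{-1}$ and $v=\lmax\tau/36^i$. Again $by\le v$, and $y^2/(4v)=\eta^4n^2/(8\lmax D^2)$, which is of larger order than $n$. A union bound over at most $D2^n$ choices proves the claim.

It follows that all cells meeting $(0,T]$ are good with probability at least
\begin{equation}\label{allgood}
(1-e^{-D})^{2DT+1}\ge\exp\{-Ce^{-D/2}(T+1)\}.
\end{equation}

\medskip\noindent\textbf{Step 3: the noise cancels.} Suppose that all these cells are good. Define
\[
u=-\sum_{r\ge1}g^{*r}*Q^r\dd N,\qquad z=g*P(\dd N-u\,\dd t),\qquad\zeta_v=\sum_{i\ge1}g^{*i}*\dd M_{v,i}.
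\]
The sums are finite, and all three processes vanish on $(-\infty,\tau]$. Direct substitution gives
\begin{equation}\label{alg}
u=-Qz,\qquad Y:=\sum_kf_k*\dd N_k=3^{-D}e_D^\top z .
\end{equation}
The convolution of $g$ with a martingale is $3/\tau$ times an increment over an interval of length $\tau$. Such an increment is a signed sum of at most three increments from the starts of cells. Since $\|g\|_1=3$, the bounds \eqref{g1}--\eqref{g3} imply that, on $(0,T]$,
\begin{equation}\label{noise}
\|g*P\dd M\|_2\le9\eta\sqrt n,\qquad|\zeta_v|\le3\eta,\qquad\sum_{k=1}^n|\zeta_k|/a\le3\eta^2n .
\end{equation}

We show that the following hold at every time $t\le T$:
\begin{description}
\item{(a)} $x_v=a(Q^ru)_k+\zeta_v$ for each vertex $v$ at depth $r\ge0$ in the tree of source $k$;
\item{(b)} $\|u\|_2\le\|z\|_2\le\kappa\eta\sqrt n$;
\item{(c)} $|x_v|\le x_0$ for each pool $v$.
\end{description}
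They are trivial for $t\le\tau$. Assume that they hold up to time $t-\tau$, and note that a convolution with $g$ at time $t$ involves only such times.

By (c) and Assumption~\ref{a4}, $b_w\dd N_w=(b_wn\mu+nx_w)\dd t+b_w\dd M_w$ up to time $t-\tau$. The terms in $\mu$ cancel among siblings. So \eqref{input} becomes
\[
x_v=-a\,g*(Q^{r+1}\dd N)_k+g*\Big(\frac1{36}\sum_{w\prec v}x_w\Big)+g*\dd M_{v,1}.
\]
Iterating down to the leaves and using $Q^D=0$ proves (a) at time $t$.

Next write the intensity of source $k$ as $\mu+u_k+d_k$. By (a),
\[
d_k=\{h(u_k+\zeta_k/a)-h(u_k)\}+\{h(u_k)-\mu-u_k\}.
\]
The square of the first term is at most $\lmax|\zeta_k|/a$, and the modulus of the second is at most $u_k^2/x_0$. The vector $u$ lies in the range of $P$. So \eqref{noise}, (b) and Lemma~\ref{modes} give, up to time $t-\tau$,
\[
\|d\|_2\le(3\lmax)^{1/2}\eta\sqrt n+\sqrt3\,\kappa^2\eta^2\sqrt n/x_0\le\{(3\lmax)^{1/2}+\tfrac13\}\eta\sqrt n .
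\]
Since $P$ annihilates constant vectors, $z=g*P(\dd M+d\,\dd t)$. Hence $\|z(t)\|_2\le9\eta\sqrt n+3\sup\|d\|_2\le\kappa\eta\sqrt n$. With \eqref{alg}, this proves (b) at time $t$.

Finally, (a), (b) and Lemma~\ref{modes} give $|x_v(t)|\le a(D/n)^{1/2}\kappa\eta\sqrt n+3\eta=(\kappa+3)\eta\le x_0$. This proves (c) and completes the induction. By \eqref{alg} and $\sqrt n\le e^{(D+1)/2}$, we conclude that
\begin{equation}\label{tiny}
|Y(t)|\le3^{-D}\kappa\eta\sqrt n\le Ce^{-D/2}\qquad\text{on }(0,T].
\end{equation}

\medskip\noindent\textbf{Step 4: testing.} Drive the module under both hypotheses by the same Poisson processes. The target has no children, so all other nodes coincide. The two versions of the target coincide unless its Poisson process has a point between the levels $\mu$ and $h\{Y(t)\}$. That Poisson process is independent of the rest of the module. By \eqref{allgood} and \eqref{tiny}, the two data sets are equal with probability at least $\exp\{-Ce^{-D/2}(T+1)\}$. If $T\le e^{D/4}\log p$, this is at least $p^{-1/4}$. Under a uniform prior, no test then identifies the hypothesis with probability greater than $1-p^{-1/4}/2$.

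Since $K\le p$, we can place $\lfloor\sqrt p\rfloor$ disjoint modules among the $p$ nodes and leave the other nodes isolated. Choose their hypotheses independently and uniformly. Recovering $\mE$ requires identifying all of them. The posterior distribution factorizes over the modules, so the Bayes probability of success is at most
\[
(1-p^{-1/4}/2)^{\lfloor\sqrt p\rfloor}\le\exp(-p^{1/4}/4).
\]
Since $D\ge c\Gamma$, the theorem follows.
\eop

\medskip\noindent\textbf{Remark.} Take $\log K\ge\Lambda_s$, so that $D\asymp\Lambda_s$. Some cell meeting $(0,H]$ fails to be good with probability at most $CDe^{-D}$, and $\E Y(t)^4\le Cn^4$. So \eqref{tiny} gives $\int_0^H\Var\{Y(t)\}\dd t\le e^{-c\Lambda_s}$, while $\sum_k\|f_k\|_2^2\ge1/4$. The order of the exponent in Theorem~\ref{thm1}(i) therefore cannot be improved.

\subsection{Proof of Theorem~\ref{thm4}}
The lower bound is Theorem~\ref{thm3}. For the upper bound, apply Theorem~\ref{thm2} with $W=s$, $V=1$ and $\beta=1/s$. Use the sparse estimator if $\Lambda_s\le\log K$ and the convex estimator otherwise. Since $\Gamma\ge\log s$, we have $\epsilon\ge e^{-C\Gamma}$ and $B\le Cs\Gamma$. Assumption~\ref{a5} then gives $\gamma\ge e^{-C\Gamma}$. We may therefore take $m\le e^{C\Gamma}$, and a time $e^{C\Gamma}\log p$ suffices. A union bound over $j$ gives a failure probability of at most $C_4p^{-2}\le1/2$.

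For the last assertion, the convex estimator has $\epsilon=1/(C_1sK)$ and $\gamma\ge(sK)^{-C}$, so we may take $m\le(sK)^C$.
\eop

\subsection{Proof of Lemma~\ref{bode}}\label{sec:bode}
We have $\int A\,\dd\mathfrak m=A(0)$, and so $\|A(0)\|_F\le\alpha\le1/2$. By Schur's inequality, the eigenvalues $a_i$ of $A(0)$ satisfy $\sum_i|a_i|^2\le\alpha^2$. Since $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$,
\[
\log|\det\{I+A(0)\}|\ge\mathrm{Re}\,\mathrm{tr}\,A(0)-\alpha^2 .
\]
The function $\det(I+A)$ is a polynomial in $\mathrm H^2$ functions, so it belongs to $\mathrm H^r$ for some $r>0$. Jensen's inequality for Hardy spaces \citep[Chapter 2]{duren} gives $\int\log|\det(I+A)|\dd\mathfrak m\ge\log|\det\{I+A(0)\}|$. If $x_i$ are the singular values of $I+A$, it follows that
\[
\int\sum_i(x_i^2-1-2\log x_i)\dd\mathfrak m=\int\big\{\|A\|_F^2+2\,\mathrm{Re}\,\mathrm{tr}\,A-2\log|\det(I+A)|\big\}\dd\mathfrak m\le3\alpha^2 .
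\]
Every summand on the left is nonnegative and is at least $2\log(1/x_i)-1$. Keeping only the smallest singular value proves the lemma.
\eop

\end{document}
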